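# The MCD Estimator of Shape at Varying Coverage: Bahadur Representation and a Sharp Consistency Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The asymptotic distribution of the minimum covariance determinant (MCD) estimator of shape is known when a fixed proportion of the $n$ observations is retained. We let the subsample size $h$ vary with $n$, for unimodal elliptical densities in a fixed dimension $k\ge2$. Under growth conditions on $h$, a regularity condition at the mode if $h/n\to0$, and one on the tails if $h/n\to1$, we prove a Bahadur representation and asymptotic normality. Under mild additional smoothness, we also bound the rate of the remainder. For the normal, Student and power-exponential families, the growth conditions are necessary as well as sufficient. In the normal and Student cases they read $h/n^{4/(k+4)}\to\infty$, together with $n-h\to\infty$ if there are fewer than four degrees of freedom. In the same cases, the estimator has a random limit, described through white noise, when $h/n^{4/(k+4)}$ tends to a positive constant, and its condition number diverges in probability when this ratio tends to zero.

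*Keywords:* Bahadur representation; elliptical distributions; heavy tails; MCD estimators; phase transition; shape parameters

## 1. Introduction

Given $k$-variate observations $X_1,\dots,X_n$ and an integer $h$, the MCD method of Rousseeuw (1985) selects the $h$ observations whose covariance matrix has the smallest determinant. Normalizing this matrix gives an estimator of *shape*, that is, of scatter up to a positive factor. The *coverage* $h/n$ is the tuning constant of the method.

The distribution theory has been developed for $h/n\to\gamma\in(0,1)$. Butler et al. (1993) proved consistency, and asymptotic normality of the location estimator. Croux & Haesbroeck (1999) found the influence function of the scatter estimator, and Cator & Lopuhaä (2010, 2012) proved the corresponding expansion. From that expansion, Paindaveine & Van Bever (2014, Theorem 4.1) obtained a Bahadur representation for the estimator of shape, with remainder $o_P(1)$, and its asymptotic normality. They also computed the limit of the asymptotic variance as $\gamma\to1$, and pointed out that their results cannot be applied at $\gamma=1$.

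More recently, Li & Jin (2026) proved consistency uniformly over coverages in compact subsets of $[1/2,1)$. They also gave a selection rule whose coverage tends to one on clean data, so extreme coverages do arise in practice. For univariate sums, vanishing trimming proportions are well understood (Csörgő et al., 1988; Griffin & Pruitt, 1989). The MCD, however, chooses its trimming region by a global optimization over all ellipsoids, and we know of no limit distribution for its shape estimator when $h/n\to0$ or $h/n\to1$.

This paper extends the theorem of Paindaveine & Van Bever (2014) to both ends of the range, under conditions on the mode and on the tails respectively, and bounds the remainder under mild smoothness. For the three classical elliptical families, we find exactly which sequences $h=h_n$ are allowed. We also show that the lower end of the range marks a phase transition. If the density is smooth and falls off from its mode like the $p$th power of the distance, the estimator with $h/n\to0$ is asymptotically normal above $h\asymp n^{2p/(k+2p)}$, has a random limit at that order, and degenerates below it. The dimension is fixed throughout, and the results concern the exact minimizer.

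The proofs do not use the fixed-coverage expansion. They start from two known descriptions of the MCD: as a minimizer of trimmed sums of distances (Rousseeuw & Van Driessen, 1999; Agulló et al., 2008), and as a root of estimating equations (Cator & Lopuhaä, 2012). The peeling and argmax arguments follow Kim & Pollard (1990). Degeneracy is proved by counting locally optimal subsamples, a declumping device in the spirit of Aldous (1989), and then exploiting affine invariance.

Section 2 sets out the notation and assumptions. Section 3 states the representation and gives its exact range in the classical families. Section 4 treats subsample sizes at and below the threshold. The proofs are in two appendices.

## 2. Elliptical densities, shape and MCD

Fix $k\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $B(x,s)$ for a closed ball, $B_s=B(0,s)$, and $\omega$ for the area of the unit sphere.

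**Assumption (A).** The $X_i$ are i.i.d. with density $(\det\Sigma)^{-1/2}f(|\Sigma^{-1/2}(x-\theta)|)$, where $\Sigma$ is positive definite and $f$ is non-increasing on $(0,\infty)$.

Put $d_i=|\Sigma^{-1/2}(X_i-\theta)|$ and $U_i=\Sigma^{-1/2}(X_i-\theta)/d_i$, with symmetric square roots. Then $U_i$ is uniform on the sphere and independent of $d_i$. Let $F$ be the distribution function of $d_1$, and define
$$
D_j(s)=\mathrm E\big[d_1^j\,\mathbb I[d_1\le s]\big],\qquad
\beta(s)=\frac1k\int_{B_s}|x|^2\{f(|x|)-f(s)\}\,dx .
$$
The next two assumptions are used only for coverages tending to zero and to one, respectively.

**Assumption (M).** The limit $f(0):=f(0+)$ is finite, $f$ is continuously differentiable on some interval $(0,s_0)$, and $f'(s)\sim-apf(0)s^{p-1}$ as $s\downarrow0$, for some $a,p>0$.

**Assumption (T).** For large $s$, $f$ is positive and continuously differentiable, and
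$$
\liminf_{s\to\infty}\frac{-sf'(s)}{f(s)}>k,\qquad \limsup_{s\to\infty}\frac{s\beta'(s)}{\beta(s)}<\infty .
$$

Here $\beta'(s)=-\omega s^{k+2}f'(s)/\{k(k+2)\}$. Both assumptions hold for the normal law and for the Student laws with any $\nu>0$ degrees of freedom, with $p=2$. They also hold for the power-exponential laws $f(s)\propto\exp(-s^{2\eta})$, $\eta>0$, with $p=2\eta$.

Let $h=h_n\in\{k+1,\dots,n-1\}$. For a set $H$ of $h$ points, let $m_H$ be its mean and $\Sigma_H$ its covariance matrix, with divisor $h$. Since a nonzero polynomial vanishes only on a null set, the values $\det\Sigma_H$ over the subsamples are almost surely positive and distinct. Let $\hat H$ be the subsample with the smallest value.

As in Paindaveine & Van Bever (2014), shape is defined through a scale functional $S$. This is a positive differentiable function on positive definite matrices, homogeneous of degree one, with $S(I_k)=1$. The shape matrix and its MCD estimator are
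$$
V_S=\Sigma/S(\Sigma),\qquad \hat V_S=\Sigma_{\hat H}/S(\Sigma_{\hat H}).
$$
Let $\Phi(A)=V_S^{1/2}AV_S^{1/2}/S(V_S^{1/2}AV_S^{1/2})$. With $\dot S$ the symmetric gradient of $S$ at $V_S$, the derivative of $\Phi$ at $I_k$ is
$$
\mathcal L(A)=V_S^{1/2}AV_S^{1/2}-\mathrm{tr}\big[\dot S\,V_S^{1/2}AV_S^{1/2}\big]V_S .
$$
This map is injective on symmetric matrices with trace zero.

## 3. The estimator of shape at varying coverage

Put $\gamma_n=h/n$ and $r=r_n=F^{-1}(\gamma_n)$, and let
$$
N_n=\frac{nk(k+2)\beta(r)^2}{D_4(r)},\qquad
Z_n=\sqrt{\frac{k(k+2)}{nD_4(r)}}\sum_{i=1}^nd_i^2\,\mathbb I[d_i\le r]\Big(U_iU_i'-\frac1kI_k\Big).
$$
In the notation of Paindaveine & Van Bever (2014), $N_n=nc_{k,\gamma_n}$. It plays the role of an effective sample size. Let $Z$ be the centered Gaussian symmetric matrix with
$$
\mathrm{Cov}(Z_{ij},Z_{lm})=\delta_{il}\delta_{jm}+\delta_{im}\delta_{jl}-\tfrac2k\delta_{ij}\delta_{lm}.
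$$
This is also the covariance of $Z_n$ for every $n$. The covariance of $\mathrm{vec}\,\mathcal L(Z)$ is the matrix $Q_k^{V_S}$ in their equation (6). Under (M), put
$$
h_n^*=n^{2p/(k+2p)} .
$$
The main result is the following (see Appendix A for the proof).

**Theorem 3.1.** *Let Assumption (A) hold, and suppose that*

*(a) for each limit point $\gamma\in(0,1)$ of $(\gamma_n)$, $f$ is continuous at $F^{-1}(\gamma)$ and $\beta(F^{-1}(\gamma))>0$;*

*(b) if $\liminf\gamma_n=0$, then (M) holds and $h/h_n^*\to\infty$;*

*(c) if $\limsup\gamma_n=1$, then (T) holds, and either $n-h\to\infty$ or $D_4$ is slowly varying at infinity.*

*Then $N_n\to\infty$, and the following hold.*

*(i) $\sqrt{N_n}\,(\hat V_S-V_S)=\mathcal L(Z_n)+R_n$, with $R_n=o_P(1)$.*

*(ii) $\sqrt{N_n}\,(\hat V_S-V_S)$ converges in distribution to $\mathcal L(Z)$.*

*(iii) If $f$ is locally Lipschitz on $(0,\infty)$ and $S$ is twice continuously differentiable, then*
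$$
R_n=O_P\big(N_n^{-1/4}+(n-h)^{-1/4}\big).
$$

*(iv) Parts (i) and (ii) remain true if $\hat V_S$ is computed with a data-dependent size $\hat h$ such that $\hat h-h=o_P(\min(h,n-h))$.*

For $h=\lceil n\gamma\rceil$, conditions (b) and (c) are void, and replacing $\gamma_n$ by $\gamma$ changes $Z_n$ by $o_P(1)$ and $N_n$ by a factor $1+o(1)$. Parts (i) and (ii) then give Theorem 4.1 of Paindaveine & Van Bever (2014). Condition (a) is implicit there, since that theorem divides by $\beta(F^{-1}(\gamma))$ and rests on Cator & Lopuhaä (2010), who assume continuity. Under the smoothness in (iii), its remainder improves to $O_P(n^{-1/4})$. We do not claim that this exponent is optimal.

Suppose next that $\gamma_n\to1$ and (T) holds. If fourth moments are finite, then $D_4$ is slowly varying and $N_n/n\to(k+2)D_2(\infty)^2/\{kD_4(\infty)\}$. The estimator then has the same limit law as the shape of the sample covariance matrix. Without fourth moments, any diverging number of discarded observations gives a normal limit. For Student laws, $N_n\asymp n(1-\gamma_n)^{4/\nu-1}$ if $2<\nu<4$, and $N_n\asymp n-h$ if $\nu<2$.

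In the classical families, the growth conditions cannot be weakened.

**Corollary 3.1.** *Let the distribution be normal, Student or power-exponential, and let $k+1\le h_n\le n-1$. Conclusions (i) and (ii) of Theorem 3.1 both hold if and only if $h_n/h_n^*\to\infty$ and, in the Student case with $\nu<4$, also $n-h_n\to\infty$.*

## 4. Small subsamples

Under (M), as $s\downarrow0$,
$$
F(s)\sim\frac{\omega f(0)s^k}{k},\qquad D_j(s)\sim\frac{\omega f(0)s^{k+j}}{k+j},\qquad
\beta(s)\sim\frac{\omega apf(0)s^{k+p+2}}{k(k+2)(k+p+2)}. \tag{1}
$$
Define
$$
\lambda_n=a\{nf(0)r^{k+2p}\}^{1/2}.
$$
If $\gamma_n\to0$, then $N_n$, $hr^{2p}$ and $(h/h_n^*)^{1+2p/k}$ are each asymptotic to a positive multiple of $\lambda_n^2$. For $p=2$, condition (b) thus reads $nr^{k+4}\to\infty$. This is the familiar condition for estimating the Hessian of a density with bandwidth $r$. Indeed, the proofs compare the MCD with a kernel estimator of the mode (see Eddy, 1980) in which the shape of the kernel is optimized too.

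To describe what happens when $\lambda_n$ stays bounded, let $\Theta$ be the set of pairs $\vartheta=(m,V)$, with $m\in\mathbb R^k$ and $V$ positive definite of determinant one. Write $q_\vartheta(x)=(x-m)'V^{-1}(x-m)$. With $W$ a Gaussian white noise on $\mathbb R^k$, put
$$
\Xi_\lambda(\vartheta)=\int(1-q_\vartheta(y))_+\,W(dy)-\lambda\int(1-q_\vartheta(y))_+\,|y|^p\,dy .
$$
The next result is proved in Appendix B.

**Theorem 4.1.** *Let Assumptions (A) and (M) hold.*

*(i) Suppose that $\lambda_n\to\lambda\in(0,\infty)$. Then $\Xi_\lambda$ has a continuous version, which almost surely has a unique maximizer $(m_\lambda,V_\lambda)$, and $\hat V_S$ converges in distribution to $\Phi(V_\lambda)$. The support of this limit is the set of all $S$-shape matrices.*

*(ii) Suppose that $\lambda_n\to0$, and that $f$ is positive and locally Lipschitz on $(0,\infty)$. Then the condition number of $\hat V_S$ tends to infinity in probability.*

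Part (ii) covers every sequence $h=o(h_n^*)$, including bounded ones. Applying Theorems 3.1 and 4.1 along subsequences gives the following.

**Corollary 4.1.** *Let (A) and (M) hold, with $f$ positive and locally Lipschitz on $(0,\infty)$, and let $h/n\to0$. Then $\hat V_S$ is consistent if and only if $h/h_n^*\to\infty$.*

For bivariate normal data, for instance, the threshold is $n^{2/3}$. With $h\approx\sqrt n$, the selected subsample becomes arbitrarily elongated even when the distribution is spherical.

## Appendix A.

This appendix proves Theorem 3.1 and Corollary 3.1. By affine equivariance, we work in both appendices with the standardized observations $d_iU_i$, again denoted by $X_i$. Their law is $P$ and their empirical measure is $P_n$. If $\hat\vartheta=(\hat m,\hat V)\in\Theta$ consists of the mean and the unit-determinant shape of their MCD subsample, then $\hat V_S=\Phi(\hat V)$. The letters $c,C$ denote positive constants that do not depend on $n$. Put
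$$
z_\vartheta(x)=V^{-1/2}(x-m),\quad E_{\vartheta,s}=\{q_\vartheta\le s^2\},\quad K_{\vartheta,s}=(s^2-q_\vartheta)_+,\quad |\vartheta|_s=\frac{|m|}{s}+\|V-I_k\|,
$$
and $\vartheta_0=(0,I_k)$. Let $\rho$ and $\hat\rho$ be the $h$th smallest of the $|X_i|$ and of the $|z_{\hat\vartheta}(X_i)|$, respectively.

We use two maximal inequalities. If a class of functions $g$ is VC-subgraph with envelope $\bar g$, then
$$
\mathrm E\sup_g|(P_n-P)g|\le C(P\bar g^2/n)^{1/2} \tag{A.1}
$$
(van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). If moreover $\bar g\le u$, $\sup_gPg^2\le v^2$ and $P\bar g^2\le A^2v^2$ with $A\ge2$, then
$$
\mathrm E\sup_g|(P_n-P)g|\le C\big\{v(n^{-1}\log A)^{1/2}+u\,n^{-1}\log A\big\} \tag{A.2}
$$
(Chernozhukov et al., 2014, Corollary 5.1; use (A.1) if $v^2>P\bar g^2$). The constants depend only on the VC index. Each class below is measurably indexed by a Euclidean parameter, and its subgraphs are Boolean combinations of boundedly many sets defined by quadratic inequalities. Its index is therefore bounded in terms of $k$. Vector-valued functions are treated entrywise.

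It suffices to prove Theorem 3.1 along subsequences. We may thus assume one of the following:

- Case I: $\gamma_n\to0$.
- Case II: $\gamma_n\to\gamma\in(0,1)$.
- Case III: $\gamma_n\to1$, and $n-h$ either diverges or is bounded.

Monotonicity of $f$ gives, for $0<s<s'$,
$$
\begin{gathered}
\beta(s')-\beta(s)\ge cs^{k+2}\{f(s)-f(s')\},\qquad \omega s^{k+4}f(s)\le(k+4)D_4(s),\\
D_2(s)=k\beta(s)+\omega s^{k+2}f(s)/(k+2).
\end{gathered}\tag{A.3}
$$
The second relation shows that $\log D_4(s)$ is Lipschitz in $\log s$. Under (T), $s^{k+c}f(s)$ is eventually decreasing for some $c>0$. Together with (A.3) and the bound on $\beta'$, this gives, for large $s$,
$$
1-F(s)\le Cs^kf(s),\qquad s^{k+2}f(s)\le C\beta(s),\qquad D_2(s)\asymp\beta(s)\asymp\beta(s/2). \tag{A.4}
$$
Finally, let $\sigma^2=D_2(r)/\gamma_n$ and $b(s)=\int_{B_s}\{f(|x|)-f(s)\}\,dx$. Then $\sigma\le r$ and, by the Cauchy–Schwarz inequality,
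$$
\sigma^4\gamma_n=\sigma^2D_2(r)\le D_4(r),\qquad N_n\le Ch. \tag{A.5}
$$

**Lemma A.1.** *Almost surely, $(\hat H,\hat\vartheta)$ minimizes $\sum_{x\in H}q_\vartheta(x)$ over $(H,\vartheta)$, the subsample $\hat H$ consists of the observations in $E_{\hat\vartheta,\hat\rho}$, and*
$$
P_n(q_{\hat\vartheta}\wedge\rho^2)\le P_n(|x|^2\wedge\rho^2). \tag{A.6}
$$

*Proof of Lemma A.1.* By the arithmetic–geometric mean inequality, $h^{-1}\sum_Hq_\vartheta$ has minimum $k(\det\Sigma_H)^{1/k}$ over $\Theta$, attained at the mean and shape of $H$. This proves the first claim. If $q_{\hat\vartheta}$ were no larger at an observation outside $\hat H$ than at one inside, exchanging the two would contradict the uniqueness of $\hat H$. This proves the second.

The sum of the $h$ smallest $q_\vartheta(X_i)$ equals $n\max_{u\ge0}\{P_n(q_\vartheta\wedge u)-(1-\gamma_n)u\}$, and the maximum is attained at the $h$th smallest value. Comparing $\hat\vartheta$ with $\vartheta_0$ and taking $u=\rho^2$ gives (A.6). □

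**Lemma A.2.** *We have $\log(\rho/r)=O_P(h^{-1/2}+(n-h)^{-1/2})$. In Case I, this needs only (A) and (M).*

*Proof of Lemma A.2.* The odds $F(\rho)/(1-F(\rho))$ are distributed as a ratio of independent gamma variables with parameters $h$ and $n-h+1$. Hence $\mathrm{logit}\,F(\rho)-\mathrm{logit}\,F(r)$ has the stated order. The derivative of $\mathrm{logit}\,F(s)$ with respect to $\log s$ is $\omega s^kf(s)/\{F(s)(1-F(s))\}$. It is bounded away from zero for small $s$ by (1), near $F^{-1}(\gamma)$ by monotonicity of $f$, and for large $s$ by (A.4). □

Call a positive sequence $(t_n)$ *admissible* if $t_n\to0$ or, when $n-h$ is bounded, if it is bounded. Put $I(t)=[re^{-t},re^t]$ and
$$
w_n(t)=\frac{\beta(re^t)-\beta(re^{-t})}{\beta(r)}+\Big\{\frac{D_4(re^t)-D_4(re^{-t})}{D_4(r)}\Big\}^{1/2}.
$$

**Lemma A.3.** *Under the assumptions of Theorem 3.1, $N_n\to\infty$ and $nD_4(r)/r^4\to\infty$. If $(t_n)$ is admissible, then $w_n(t_n)\to0$, and $\sigma^2b(s)\asymp\beta(r)$ uniformly in $s\in I(t_n)$. If $t_n\to0$ and $f$ is locally Lipschitz, then $w_n(t_n)=O(t_n^{1/2})$.*

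*Proof of Lemma A.3.* In Case I, (1) gives $N_n\asymp\lambda_n^2\to\infty$, $nD_4(r)/r^4\asymp h$ and $\sigma\asymp r$. Also $b(s)\asymp s^{k+p}$ and $s\beta'(s)/\beta(s)\to k+p+2$ as $s\downarrow0$. All claims follow.

In Case II, $r$, $\sigma$, $\beta(r)$ and $D_4(r)$ have positive limits, and $k\beta(s)/s^2\le b(s)\le1$. By (A.3), $\beta$ inherits continuity and the local Lipschitz property from $f$. Again all claims follow.

In Case III, $b(s)\to1$ as $s\to\infty$, and $\sigma^2\asymp\beta(r)$ by (A.4). Moreover,
$$
D_4(r)-D_4(r/2)\ge cr^{k+4}f(r)\ge cr^4(n-h)/n .
$$
So $nD_4(r)/r^4\to\infty$ under either alternative in (c). Since $D_4(r)\le r^2D_2(r)\le Cr^2\beta(r)$, we get $N_n\ge cnD_4(r)/r^4\to\infty$. If $t_n\to0$, then (T) and (A.3) give $w_n(t_n)=O(t_n^{1/2})$. If $n-h$ is bounded, then $D_4$ is slowly varying. Summing over dyadic intervals shows that $D_2(\infty)<\infty$, so $\beta$ has a finite positive limit. Thus $w_n(t_n)\to0$ for bounded $t_n$. □

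Let $\delta_n=N_n^{-1/2}+(n-h)^{-1/2}$. For each $M$, the sequence $M\delta_n$ is admissible. By Lemma A.2 and (A.5), $\rho\in I(M\delta_n)$ with probability arbitrarily close to one if $M$ is large.

The next lemma bounds $\Delta(\vartheta,s)=P(q_\vartheta\wedge s^2-|x|^2\wedge s^2)=P(K_{\vartheta_0,s}-K_{\vartheta,s})$ from below. It is a quantitative form of the level-set argument of Anderson (1955). If $v$ is a leading unit eigenvector of $V$, the parallelogram law gives
$$
\max_\pm|m\pm sV^{1/2}z|^2\ge(v'z)^2(|m|^2+s^2\|V\|),\qquad z\in B_1. \tag{A.7}
$$

**Lemma A.4.** *For each $\eta>0$ there is $c>0$, depending only on $k$ and $\eta$, such that $\Delta(\vartheta,s)\ge c\beta(s)$ whenever $|\vartheta|_s\ge\eta$.*

*Proof of Lemma A.4.* Let $\mu$ be the Stieltjes measure of $-f$, so that $f(|x|)=\int\mathbb I[x\in B_t]\,\mu(dt)$ almost everywhere. Then
$$
\Delta(\vartheta,s)=\int\!\!\int_0^{s^2}\big\{\mathrm{vol}(B_t\cap B_{\sqrt u})-\mathrm{vol}(B_t\cap E_{\vartheta,\sqrt u})\big\}\,du\,\mu(dt).
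$$
The integrand is nonnegative, because $E_{\vartheta,\sqrt u}$ and $B_{\sqrt u}$ have the same volume. For $u\le t^2$ it equals $\mathrm{vol}(E_{\vartheta,\sqrt u}\setminus B_t)$. Keeping only $t\le s$ and $u\le t^2$ gives
$$
\Delta(\vartheta,s)\ge\int_{(0,s]}t^{k+2}\int_{B_1}(1-|z|^2)\,\mathbb I\big[|m/t+V^{1/2}z|>1\big]\,dz\,\mu(dt).
$$
As $\det V=1$, the condition $|\vartheta|_s\ge\eta$ implies $|m/t|^2+\|V\|\ge1+\eta'$ for some $\eta'=\eta'(k,\eta)>0$. By (A.7), the indicator equals one at $z$ or at $-z$ whenever $(v'z)^2>1/(1+\eta')$. The inner integral is therefore bounded below. Finally, $\beta(s)\le C\int_{(0,s]}t^{k+2}\mu(dt)$ by Fubini's theorem. □

When $\gamma_n\to0$, many distant or elongated ellipsoids compete with the central ball. We order them by $\ell(\vartheta)=(|m|^2/r^2+\|V\|)^{1/2}$.

**Lemma A.5.** *Let (A) and (M) hold and $\gamma_n\to0$. There are constants $C$ and $\Lambda_0\ge2$ such that, for $n$ large and all $\Lambda\ge2$,*
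$$
\mathrm E\sup_{\ell(\vartheta)\le\Lambda,\ s\le2r}|(P_n-P)K_{\vartheta,s}|\le Cr^{k+2}h^{-1/2}\log\Lambda, \tag{A.8}
$$
*and, for $\Lambda_0\le\Lambda\le1/r$,*
$$
\mathrm P\big[\ell(\hat\vartheta)>\Lambda,\ r/2\le\rho\le2r\big]\le\frac{C\log\Lambda}{\lambda_n\Lambda^p}. \tag{A.9}
$$

*Proof of Lemma A.5.* The functions in (A.8) have second moments at most $Cr^{k+4}$. Their envelope $4r^2\,\mathbb I[|x|\le3r\Lambda]$ has second moment at most $Cr^{k+4}\Lambda^k$. Since $nr^k\asymp h$, (A.2) gives (A.8). With the constant envelope $4r^2$, the same argument bounds the supremum over all of $\Theta$ by the right side of (A.8) at $\Lambda=1/r$.

The integral $\int K_{\vartheta,s}\,dx$ does not depend on $\vartheta$, and $f(0)-f(t)\asymp(t\wedge1)^p$ on $(0,\infty)$. Substitute $x=m+sV^{1/2}z$ and apply (A.7) on $\{|v'z|\ge1/2\}$. For $r/2\le s\le2r$, this gives
$$
\Delta(\vartheta,s)=\int(K_{\vartheta,s}-K_{\vartheta_0,s})\{f(0)-f(|x|)\}\,dx\ge r^{k+2}\big\{c\,(r\ell(\vartheta)\wedge1)^p-Cr^p\big\}.
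$$
Let $\Lambda^{(j)}=2^j\Lambda$ for those $j\ge0$ with $2^j\Lambda\le1/r$. Split $\{\ell>\Lambda\}$ into the shells $\{\Lambda^{(j)}<\ell\le2\Lambda^{(j)}\}$, dropping the upper bound in the last one. If $\Lambda_0$ is large, then $\Delta\ge cr^{k+p+2}(\Lambda^{(j)})^p$ on shell $j$.

By (A.6), $\Delta(\hat\vartheta,\rho)\le(P_n-P)(K_{\hat\vartheta,\rho}-K_{\vartheta_0,\rho})$. Markov's inequality thus bounds the contribution of shell $j$ by $C\log\Lambda^{(j)}/\{\sqrt h\,r^p(\Lambda^{(j)})^p\}$. Summing over $j$ proves (A.9). □

**Lemma A.6.** *Under the assumptions of Theorem 3.1, $|\hat\vartheta|_r=o_P(1)$ and $|\hat m|/\sigma=O_P(1)$.*

*Proof of Lemma A.6.* We may work on the event $\rho\in I(t_n)$, with $(t_n)$ admissible. By Lemmas A.3 and A.4, the first claim follows once we show that $\Delta(\hat\vartheta,\rho)=o_P(\beta(r))$.

In Case I, (A.9) shows that $\ell(\hat\vartheta)\le\Lambda_0$ with probability tending to one, which bounds $|\hat m|/\sigma$. Then (A.6) and (A.8) give $\Delta(\hat\vartheta,\rho)=O_P(r^{k+2}h^{-1/2})=O_P(\beta(r)/\lambda_n)$, as required.

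In Cases II and III, put $G(s)=P(|x|^2\wedge s^2)$. Uniformly in $s\in I(t_n)$,
$$
G(s)\asymp D_2(s/2)\asymp\sigma^2\asymp\beta(r)\ge c,\qquad \sigma^4+P(|x|^4\wedge s^4)\le CD_4(r).
$$
This is immediate in Case II, and follows from (A.3)–(A.5) in Case III. By (A.1), any of our classes with envelope $C(\sigma^2+|x|^2\wedge r^2)$ therefore satisfies
$$
\sup_g|(P_n-P)g|=O_P(\beta(r)N_n^{-1/2})=o_P(\beta(r)). \tag{A.10}
$$
In particular, the right side of (A.6) is $G(\rho)+o_P(\beta(r))$.

Suppose first that $\|V^{-1}\|>\Lambda$. Then $q_\vartheta(x)\ge\Lambda(u'x-u'm)^2$ for some unit vector $u$. Given $|X_1|$, the probability that $q_\vartheta(X_1)<2|X_1|^2$ is at most
$$
\epsilon_\Lambda=\sup_y\mathrm P\big[|u'U_1-y|<(2/\Lambda)^{1/2}\big],
$$
which tends to zero as $\Lambda\to\infty$. For a large fixed $\Lambda$, it follows that
$$
P(q_\vartheta\wedge2|x|^2\wedge s^2)\ge(1-\epsilon_\Lambda)\{G(s)+D_2(s/2)\}\ge G(s)+c\beta(r).
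$$
These minorants of $q_\vartheta\wedge s^2$ satisfy (A.10). Hence (A.6) excludes all such $\vartheta$, outside an event of vanishing probability.

Suppose next that $\|V^{-1}\|\le\Lambda$, so that $\|V\|\le\Lambda^{k-1}$, and that $|m|>\Lambda'\sigma$. The ratio $G(s)/s^2$ is non-increasing and smaller than one, and $s$ stays away from zero. Thus $G(s)\le(1-3c_0)s^2$ for some $c_0>0$. Choose $M$ with $F(M)>1-c_0$. On $B_M$ we have $q_\vartheta\ge\Lambda^{1-k}(|m|-M)_+^2$, and hence $q_\vartheta\wedge s^2\ge G(s)/(1-3c_0)$ if $\Lambda'$ is large. When $P_n(B_M)\ge1-c_0$, this gives $P_n(q_\vartheta\wedge s^2)\ge(1+2c_0)G(s)$. So these $\vartheta$ are excluded too, and $|\hat m|/\sigma=O_P(1)$.

For the remaining $\vartheta$, the functions $q_\vartheta\wedge s^2$ themselves satisfy (A.10). Then (A.6) yields $\Delta(\hat\vartheta,\rho)=o_P(\beta(r))$. □

*Proof of Theorem 3.1.* Write $A^\circ=A-(\mathrm{tr}A/k)I_k$, and set
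$$
\Psi(z)=\big(\sigma z,\ (zz')^\circ\big),\qquad \psi_{\vartheta,s}(x)=\Psi(z_\vartheta(x))\,\mathbb I[x\in E_{\vartheta,s}].
$$
Lemma A.1 gives $P_n\psi_{\hat\vartheta,\hat\rho}=0$. Also $P\psi_{\vartheta_0,r}=0$, and $P_n\psi_{\vartheta_0,r}=O_P(\beta(r)N_n^{-1/2})$ by (A.5). The second component of $P_n\psi_{\vartheta_0,r}$ is exactly $\beta(r)N_n^{-1/2}Z_n$.

Take $(t_n)$ admissible, $\varepsilon_n\to0$ and $(\eta_n)$ bounded, and let
$$
\mathcal T_n=\{(\vartheta,s):|\vartheta|_r\le\varepsilon_n,\ |\vartheta|_\sigma\le\eta_n,\ s\in I(t_n)\}.
$$
On this set, $|z_\vartheta(x)-x|\le C(\|V-I_k\|\,|x|+|m|)$. Therefore, for a suitable constant $C_1$,
$$
B_{s_-}\subset E_{\vartheta,s}\subset B_{s_+},\qquad s_\pm=s\exp(\pm C_1|\vartheta|_r). \tag{A.11}
$$
Counting observations in these sets shows that $|\log(\hat\rho/\rho)|\le C|\hat\vartheta|_r$ when $\rho\asymp r$ and $|\hat\vartheta|_r$ is small. Put $t_n'=t_n+C_1\varepsilon_n$ and $w=w_n(t_n')$. By Lemma A.3, $w\to0$.

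*The expectation.* Since $\int_{E_{\vartheta,s}}\Psi(z_\vartheta(x))\,dx=\int_{B_s}\Psi(z)\,dz=0$, we have
$$
P\psi_{\vartheta,s}=\int_{E_{\vartheta,s}}\Psi(z_\vartheta(x))\{f(|x|)-f(s)\}\,dx .
$$
Replace the domain by $B_s$. By (A.11) and (A.3), the error is at most
$$
Cr^{k+2}|\vartheta|_r\{f(s_-)-f(s_+)\}\le C|\vartheta|_r\,\beta(r)\,w .
$$
The integral over $B_s$ can be computed exactly. This gives, uniformly on $\mathcal T_n$,
$$
P\psi_{\vartheta,s}=\Big(-\sigma b(s)V^{-1/2}m,\ \big[\beta(s)V^{-1}+b(s)V^{-1/2}mm'V^{-1/2}\big]^\circ\Big)+O\big(\beta(r)\,w\,|\vartheta|_\sigma\big). \tag{A.12}
$$

*The fluctuation.* On $\mathcal T_n$, the difference $\psi_{\vartheta,s}-\psi_{\vartheta_0,r}$ is bounded by $C\eta_n(\sigma^2+|x|^2)$ if $|x|\le re^{-t_n'}$, and by $C|x|^2$ if $|x|\in I(t_n')$. It vanishes elsewhere. By (A.5), this envelope has second moment at most $CD_4(r)(\eta_n+w)^2$. Hence (A.1) gives
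$$
\sup_{\mathcal T_n}\big|(P_n-P)(\psi_{\vartheta,s}-\psi_{\vartheta_0,r})\big|=O_P\big(\beta(r)N_n^{-1/2}(\eta_n+w)\big). \tag{A.13}
$$

*Solving the equations.* As $\det V=1$, we have $(V^{-1})^\circ=-(V-I_k)+O(\|V-I_k\|^2)$. Insert (A.12) and (A.13) in $P_n\psi_{\hat\vartheta,\hat\rho}=0$, divide by $\beta(r)$, and use $\sigma^2b(s)\asymp\beta(r)$. On the event $(\hat\vartheta,\hat\rho)\in\mathcal T_n$, we obtain
$$
|\hat m|/\sigma=O(w|\hat\vartheta|_\sigma)+O_P(N_n^{-1/2}), \tag{A.14}
$$
$$
\hat V-I_k=N_n^{-1/2}Z_n+O\Big(w|\hat\vartheta|_\sigma+\|\hat V-I_k\|^2+\frac{|\hat m|^2}{\sigma^2}\Big)+O_P\big(N_n^{-1/2}(\eta_n+w)\big). \tag{A.15}
$$

We use these relations twice. First let $\varepsilon_n\to0$ slowly, $\eta_n=M$ and $t_n=M\delta_n+C\varepsilon_n$. By Lemmas A.2 and A.6, the event has probability arbitrarily close to one for $M$ and $n$ large. Bound $|\hat m|^2/\sigma^2$ by $M$ times (A.14). Adding the two relations gives $|\hat\vartheta|_\sigma\le o(1)|\hat\vartheta|_\sigma+O_P(N_n^{-1/2})$, so $|\hat\vartheta|_\sigma=O_P(N_n^{-1/2})$.

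We may now take $\varepsilon_n=\eta_n=MN_n^{-1/2}$ and $t_n=M\delta_n$, with a new $M$. On an event of probability arbitrarily close to one, (A.15) becomes
$$
\sqrt{N_n}\,(\hat V-I_k)=Z_n+O_P\big(N_n^{-1/2}+w_n(C\delta_n)\big).
$$
Expanding $\Phi$ at $I_k$ proves (i). If $S$ is twice continuously differentiable, this expansion adds only $O_P(N_n^{-1/2})$, and (iii) follows from Lemma A.3. When $n-h$ is bounded, (iii) is already implied by (i).

The summands of $Z_n$ are i.i.d., centered, and bounded by $Cr^2\{nD_4(r)\}^{-1/2}\to0$. Lindeberg's theorem gives $Z_n\to Z$ in distribution, and hence (ii).

For (iv), note that Lemma A.1 holds for all subsample sizes simultaneously. Apart from that lemma, the size actually used enters the argument only through the bound on $\log(\rho/r)$. Choose $\xi_n\to0$ such that $|\hat h-h|\le\xi_n\min(h,n-h)$ with probability tending to one. Bracketing $\rho$ between the two corresponding order statistics, the proof of Lemma A.2 gives $\log(\rho/r)=O_P(\delta_n+\xi_n)$. This sequence is admissible, so the proof applies with $\delta_n+\xi_n$ in place of $\delta_n$. □

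*Proof of Corollary 3.1.* In these families $f$ is continuous and strictly decreasing, and $D_4$ is slowly varying except for Student laws with $\nu<4$. Sufficiency thus follows from Theorem 3.1.

If $h/h_n^*$ is bounded along a subsequence, so is $N_n$. For every vector $u$, the variable $\sqrt{N_n}\,u'(\hat V_S-V_S)u\ge-\sqrt{N_n}\,u'V_Su$ is then bounded below along that subsequence. But $u'\mathcal L(Z)u$ is a nondegenerate normal variable for some $u$, so (ii) fails.

Finally, let $\nu<4$ and let $n-h$ be bounded along a subsequence. If (i) and (ii) held, injectivity of $\mathcal L$ would make $(Z_n)_{12}$ asymptotically standard normal. This is a sum of $n$ centered i.i.d. terms with total variance one, so Feller's theorem would force the Lindeberg condition. That condition fails, because $nD_4(r)\asymp r^4$ and $n\,\mathrm P[r/2<d_1\le r]\asymp1$ along the subsequence. □

## Appendix B.

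We now prove Theorem 4.1. Since $\lambda_n$ is bounded, we have $r\to0$ and $\gamma_n\to0$.

*Proof of Theorem 4.1(i).* Let $Y_i=X_i/r$, $K_\vartheta=K_{\vartheta,1}$ and $v_n=nf(0)r^k\asymp h$. Note that $h\to\infty$ and $r^p\asymp h^{-1/2}$. Let $T_n(\vartheta)$ be the sum of the $h$ smallest $q_\vartheta(Y_i)$. By Lemma A.1, $(\hat m/r,\hat V)$ maximizes
$$
\Xi_n(\vartheta)=v_n^{-1/2}\Big\{h-T_n(\vartheta)-v_n\int K_{\vartheta_0}\,dy\Big\}.
$$
This maximizer is tight in $\Theta$, by Lemma A.2 and (A.9).

By (M) and (A.1), uniformly for $\vartheta$ in a compact set and $1/2\le u\le2$,
$$
\#\{i:q_\vartheta(Y_i)\le u\}=hu^{k/2}+O_P(\sqrt h).
$$
So the $h$th smallest value $u_\vartheta$ of the $q_\vartheta(Y_i)$ is $1+O_P(h^{-1/2})$. The function $u\mapsto hu-\sum_i(u-q_\vartheta(Y_i))_+$ equals $T_n(\vartheta)$ at $u_\vartheta$, and its slope between $1$ and $u_\vartheta$ is $O_P(\sqrt h)$. Thus $T_n(\vartheta)=h-\sum_iK_\vartheta(Y_i)+O_P(1)$ and, uniformly on compact sets,
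$$
\Xi_n(\vartheta)=v_n^{-1/2}\sum_i\{K_\vartheta(Y_i)-\mathrm EK_\vartheta(Y_i)\}+v_n^{1/2}\int K_\vartheta(y)\Big\{\frac{f(r|y|)}{f(0)}-1\Big\}dy+o_P(1).
$$
The second term tends to $-\lambda\int K_\vartheta|y|^p\,dy$. By Lindeberg's theorem, the finite-dimensional laws of the first tend to those of $\int K_\vartheta\,dW$. On a compact set, the differences $K_\vartheta-K_{\vartheta'}$ with parameters within distance $\eta$ have envelope $C\eta\,\mathbb I[|y|\le C]$, so (A.1) gives asymptotic equicontinuity. Hence $\Xi_n$ converges weakly, uniformly on compact sets, to a continuous version of $\Xi_\lambda$.

Let $\ell_1(\vartheta)=(|m|^2+\|V\|)^{1/2}$, whose sublevel sets are compact. Passing to the limit in (A.8) gives $\mathrm E\sup_{\ell_1\le\Lambda}|\int K_\vartheta\,dW|\le C\log\Lambda$, while (A.7) gives $\int K_\vartheta|y|^p\,dy\ge c\,\ell_1(\vartheta)^p$. By the Borel–Cantelli lemma over dyadic $\Lambda$, almost surely $\Xi_\lambda\to-\infty$ as $\ell_1\to\infty$. So a maximizer exists.

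A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one maximizer (Kim & Pollard, 1990, Lemma 2.6). The argmax theorem (van der Vaart & Wellner, 1996, Theorem 3.2.2) now gives $(\hat m/r,\hat V)\to(m_\lambda,V_\lambda)$ in distribution.

For the support, fix $\vartheta_1\in\Theta$. By the Cameron–Martin theorem, the process $\Xi_\lambda(\vartheta)+t\int K_\vartheta K_{\vartheta_1}\,dy$ has a law equivalent to that of $\Xi_\lambda$, for each $t>0$. All $K_\vartheta$ have the same $L^2$ norm, so the added term is maximal only at $\vartheta_1$. The maximizer of the shifted process lies in the compact set $\{\Xi_\lambda\ge\Xi_\lambda(\vartheta_1)\}$, and therefore tends almost surely to $\vartheta_1$ as $t\to\infty$. Thus every neighborhood of $\vartheta_1$ contains $(m_\lambda,V_\lambda)$ with positive probability. □

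For the rest of the appendix, the assumptions of Theorem 4.1(ii) hold. Fix a compact set $\mathcal K$ of positive definite matrices with determinant one. We must show that $\mathrm P[\hat V\in\mathcal K]\to0$. Put
$$
p'=\max(p-\tfrac12,\tfrac p2),\qquad L=\log(1/\lambda_n),\qquad \varrho=\min(1,r\lambda_n^{-1/p'}),\qquad \tau=rL^2 .
$$
Then $(p-1)_+<p'<p$ and $\varrho/r\le e^{L/p'}$. Since $\lambda_n\ge cr^p$, we also have $\tau/\varrho\to0$.

**Lemma B.1.** *For each $\varepsilon>0$ there is $M$ such that*
$$
\limsup_n\mathrm P\big[\hat V\in\mathcal K,\text{ and either }|\hat m|>M\varrho\text{ or }\hat H\not\subset B(\hat m,\tau)\big]\le\varepsilon .
$$

*Proof of Lemma B.1.* We first bound $|\hat m|$, distinguishing cases along subsequences. If $r\lambda_n^{-1/p'}\le1$, then $\sqrt h\ge cr^{p'-p}\to\infty$, so $\rho/r\to1$ in probability. Taking $\Lambda=\lambda_n^{-1/p'}$ in (A.9) gives $\mathrm P[|\hat m|>\varrho]\le CL\lambda_n^{p/p'-1}+o(1)\to0$.

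Otherwise $\varrho=1$ and $h\le Cr^{-2(p-p')}\le C/r$. If $\hat V\in\mathcal K$ and some ball of radius $s$ contains $h$ observations, Lemma A.1 gives
$$
\sum_{x\in\hat H}|x-\hat m|^2\le Chs^2. \tag{B.1}
$$
With $s=\rho=O_P(r)$, the right side is $o_P(1)$. It thus suffices to show that, for $M$ large, the event that $\hat V\in\mathcal K$ and $\hat H$ lies outside $B_M$ has small probability. Let $A=f(M)^{1/2}$, and define $s$ by
$$
\frac nh\Big(\frac{Ans^k}{h}\Big)^{h-1}=1 .
$$
The constants in the next two paragraphs do not depend on $M$.

If $ns^k\ge h$, then $r\le Cs$, so $\rho\le C_\varepsilon s$ with probability at least $1-\varepsilon/2$. If $ns^k<h$, place at least $cs^{-k}$ disjoint balls of radius $s$ in $B_1$. Split the sample into $h$ groups of at least $\lfloor n/h\rfloor$ observations. Each group meets a given ball with probability at least $cns^k/h$. The expected number of balls containing $h$ observations is therefore at least
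$$
cs^{-k}(cns^k/h)^h\ge(c'/A)^{h-1}.
$$
The events that distinct balls contain $h$ observations are negatively correlated, since one multinomial count is stochastically decreasing in another. By Chebyshev's inequality, none occurs with probability at most $A/c'$, for $A$ small. In both cases, on $\{\hat V\in\mathcal K\}$, (B.1) holds for this $s$ outside an event of probability $\varepsilon/2+CA$, with a constant depending on $\varepsilon$.

Now count the subsamples $H$ outside $B_M$ with $\sum_H|x-m_H|^2\le Chs^2$. Each has an element $y$ with $\sum_H|x-y|^2\le2Chs^2$. Given $y$, the other points lie in a ball of $\mathbb R^{k(h-1)}$ with volume at most $(Cs^k)^{h-1}$. The expected number of such subsamples is thus at most
$$
\binom nh\,h\,\{Cf(M)s^k\}^{h-1}\le\frac nh\Big(\frac{C'A^2ns^k}{h}\Big)^{h-1}=(C'A)^{h-1}.
$$
Since $A\to0$ as $M\to\infty$, the claim on $\hat m$ follows.

Finally, cover $B_{M\varrho}$ by at most $e^{CL}$ balls of radius $rL/2$ centered in it. Each has expected count at least $chL^k$. By Chernoff's bound and $k\ge2$, all of them contain $h$ observations with probability at least $1-e^{CL-c'hL^k}\to1$. Then $B(\hat m,rL)$ contains $h$ observations whenever $|\hat m|\le M\varrho$. If also $\hat V\in\mathcal K$, Lemma A.1 gives $\hat H\subset B(\hat m,CrL)\subset B(\hat m,\tau)$. □

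*Proof of Theorem 4.1(ii).* Fix $\varepsilon$ and $M$ as in Lemma B.1, and fix an integer $J$. Choose matrices $A_1,\dots,A_J$ of determinant one such that the sets $A_j\mathcal KA_j'$ are disjoint. Powers of $\mathrm{diag}(t,t^{-1},1,\dots,1)$, with $t$ large, will do. Let $\kappa\ge1$ bound all $\|A_j\|$ and $\|A_j^{-1}\|$.

*Locally optimal subsets.* In a locally finite set $\Pi\subset\mathbb R^k$, call an $h$-subset $H$ *$(s,s')$-optimal* if $H\subset B(m_H,s)$ and $\det\Sigma_H<\det\Sigma_{H'}$ for every other $h$-subset $H'$ of $\Pi\cap B(m_H,s')$. Call $H$

- *strong* if it is $(\tau,3\kappa^2\tau)$-optimal and its unit-determinant shape lies in $\mathcal K$;
- *weak* if it is $(\kappa\tau,3\kappa\tau)$-optimal.

If $H$ is strong in $\Pi$, then $A_jH$ is weak in $A_j\Pi$, has the same determinant, and has its shape in $A_j\mathcal KA_j'$. The means of two weak subsets are more than $2\kappa\tau$ apart, since otherwise each would have a smaller determinant than the other. Likewise, the means of two strong subsets are more than $2\tau$ apart.

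Tile $\mathbb R^k$ by cubes $Q$ of diameter $\tau$, and keep the at most $e^{CL}$ cubes that meet $B_{M\varrho}$. Each contains the mean of at most one subset of either type. For $t\in[0,\infty]$, let $E^{\rm s}_Q(t)$ be the event that some strong $H$ has $m_H\in Q$ and $\det\Sigma_H\le t$. Define $E^{\rm w}_Q(t)$ in the same way for weak subsets. Both events depend only on the points in the $3\kappa^2\tau$-neighborhood $Q^*$ of $Q$.

*Affine invariance.* Let $\mathrm P^\circ$ be the law of the Poisson process with intensity $nf(|x|)$. Let $\mathrm P^Q$ be the law of the homogeneous Poisson process with intensity $nf(|x_Q|)$, where $x_Q$ is the center of $Q$.

Under $\mathrm P^Q$, the expected number of strong subsets with determinant at most $t$ and mean in a given Borel set is a translation invariant, locally finite measure. It therefore takes the same value on $Q$ and on $A_j^{-1}Q$. Since $\mathrm P^Q$ is invariant under each $A_j$, and the sets $A_j\mathcal KA_j'$ are disjoint, we obtain
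$$
\mathrm P^Q[E^{\rm w}_Q(t)]\ge J\,\mathrm P^Q[E^{\rm s}_Q(t)]. \tag{B.2}
$$

*Change of intensity.* On $(0,M+1]$, $f$ is bounded below and $|f'(s)|\le Cs^{p-1}$ almost everywhere. On $Q^*$, the ratio of the two intensities is therefore $1+O(\zeta)$, where $\zeta=\tau^p$ if $p\le1$ and $\zeta=\tau\varrho^{p-1}$ if $p>1$. In both cases,
$$
h\zeta^2\le CL^4\lambda_n^{2\alpha},\qquad \alpha=1-(p-1)_+/p'>0 .
$$
Both intensities give $Q^*$ mass at most $ChL^{2k}$.

Let $\mathrm P_0,\mathrm P_1$ be the two Poisson laws on $Q^*$, in either order, with intensity measures $\pi$ and $g\,d\pi$. For $u=L^2$ we have $u\zeta\to0$, so
$$
\mathrm E_0\Big[\Big(\frac{d\mathrm P_1}{d\mathrm P_0}\Big)^u\Big]=\exp\int_{Q^*}\{g^u-1-u(g-1)\}\,d\pi\le\exp\big(CL^{2k+8}\lambda_n^{2\alpha}\big)\le2
$$
for $n$ large. Splitting according to whether the likelihood ratio exceeds 2 gives $\mathrm P_1[E]\le2\mathrm P_0[E]+2^{2-L^2}$ for every event $E$.

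Put $\mu_{\rm s}(t)=\sum_Q\mathrm P^\circ[E_Q^{\rm s}(t)]$ and $\mu_{\rm w}(t)=\sum_Q\mathrm P^\circ[E_Q^{\rm w}(t)]$. As $e^{CL}2^{-L^2}\to0$, (B.2) yields
$$
\mu_{\rm w}(t)\ge J\mu_{\rm s}(t)/4-o(1),\qquad\text{uniformly in }t. \tag{B.3}
$$

*Existence of weak subsets.* Let $Y$ be the number of cubes for which $E_Q^{\rm w}(t)$ occurs. Under $\mathrm P^\circ$, two of these events are independent if the cubes are more than $6\kappa\tau$ apart. Otherwise, the two means are within $8\kappa\tau$ of each other, and a ball of that radius holds at most $9^k$ means of weak subsets. Hence $\mathrm{Var}\,Y\le9^k\mu_{\rm w}(t)$, and $\mathrm P^\circ[Y=0]\le9^k/\mu_{\rm w}(t)$.

*Return to the sample.* The probability that no $h$-subset has determinant at most $t$ is non-increasing in the sample size. A Poisson variable with mean $n$ is at most $n$ with probability bounded away from zero. Therefore
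$$
\mathrm P[\det\Sigma_{\hat H}>t]\le C/\mu_{\rm w}(t). \tag{B.4}
$$
The sample is the Poisson process conditioned to have $n$ points. As $P(Q^*)\le1/2$ for $n$ large, the Poisson count outside $Q^*$ takes each value with probability at most $Cn^{-1/2}$. The total count equals $n$ with probability at least $cn^{-1/2}$. Consequently,
$$
\mathrm P[E_Q^{\rm s}(t)]\le C\,\mathrm P^\circ[E_Q^{\rm s}(t)]. \tag{B.5}
$$
The constants in (B.4) and (B.5) depend only on $k$.

If $\hat V\in\mathcal K$ and the event in Lemma B.1 does not occur, then $\hat H$ is strong and its mean lies in one of the cubes. Thus, uniformly in $t$,
$$
\mathrm P[\hat V\in\mathcal K]\le\varepsilon+o(1)+C\mu_{\rm s}(t)+\mathrm P[\det\Sigma_{\hat H}>t].
$$
The determinants have no atoms, so $\mu_{\rm s}$ is continuous on $[0,\infty]$, with $\mu_{\rm s}(0)=0$. If $\mu_{\rm s}(\infty)\le J^{-1/2}$, take $t=\infty$. Otherwise choose $t$ with $\mu_{\rm s}(t)=J^{-1/2}$, and apply (B.3) and (B.4). Either way,
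$$
\limsup_n\mathrm P[\hat V\in\mathcal K]\le\varepsilon+CJ^{-1/2}.
$$
Let $J\to\infty$ and then $\varepsilon\to0$. Since $\mathcal K$ was arbitrary, the condition number of $\hat V$ tends to infinity in probability, and so does that of $\hat V_S=\Phi(\hat V)$. □
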